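# Exact Finite-Sample Performance of the Diagonally Loaded Adaptive Matched Filter in Gaussian Noise of Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributions of the Capon estimator, the adaptive weights and the adaptive matched filter (AMF) are classical when the sample covariance matrix is inverted directly. For the diagonally loaded (DL) versions, general covariance matrices have been treated by approximation. This paper gives the exact theory for complex Gaussian data and a fixed loading factor $\lambda>0$. The dimension $N\ge2$, the sample size $K\ge1$, the positive definite covariance and the steering vector are arbitrary, and $K<N$ is allowed. We first obtain the joint density of the loaded weights and the loaded Capon output as an elementary function. We then show that the distribution function of that output is a tail probability of a Poisson variable plus independent Bernoulli variables. Next, we express the false alarm probability and the Swerling 0 and Swerling I detection probabilities of the DL-AMF as threefold integrals, whatever $N$ and $K$ are. The integrands are explicit in terms of one scalar function, which is confluent hypergeometric for false alarms and a single integral for detection. Finally, for $K>N$, we prove that an optimal loading factor exists if and only if the steering vector is not an eigenvector of the covariance, and that it need not be unique. Both statements hold for the exact detection probability and for the large-array criterion of Zhou and Xie.

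**Acronyms.** AMF: adaptive matched filter. CFAR: constant false alarm rate. DL: diagonally loaded. LDR: large dimensional regime. NP: Neyman–Pearson. SCM: sample covariance matrix. SCMF: semi-clairvoyant matched filter. SCNR: signal-to-clutter-plus-noise ratio.

## I. Introduction

### A. Background and Related Works

An adaptive radar estimates the covariance $R$ of its $N$ channels from $K$ target-free snapshots. If the data are Gaussian and the SCM $\hat R$ is inverted directly, the cost of this estimation is known exactly. Capon and Goodman [2] found the law of the output power. Reed, Mallett and Brennan [3] found the law of the SCNR loss, and Steinhardt [4] that of the weights. Robey, Fuhrmann, Kelly and Nitzberg [5] obtained the false alarm probability $P_{\rm fa}$ and the detection probability $P_{\rm d}$ of the AMF.

When snapshots are scarce, the standard remedy is to replace $\hat R$ by $\hat R+\lambda I$ [6], [7]. For a steering vector $s$ and a test vector $y_0$, this gives the DL-AMF

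$$
\frac{|\hat\alpha|^2}{\hat\beta}\ \underset{H_0}{\overset{H_1}{\gtrless}}\ \tau,\qquad
\hat\alpha=s^H(\hat R+\lambda I)^{-1}y_0,\quad \hat\beta=s^H(\hat R+\lambda I)^{-1}s. \tag{1}
$$

Loading destroys the invariance behind [2]–[5]. Its analysis has therefore followed three approximate routes.

The first assumes strong low-rank interference, or expands in the estimation error [8], [9]; see the survey [10]. The second uses simulation, as in the study of expected likelihood detectors by Abramovich, Spencer and Gorokhov [11]. The third works in the LDR, where $N$ and $K$ grow proportionally. It has produced the limiting SCNR [12], its Gaussian fluctuations [13], and limiting error probabilities of shrinkage detectors [14]. Recent results for ridge regression, the real-valued counterpart, are likewise approximations or large deviation estimates [15]–[17].

The closest work is that of Zhou and Xie [1]. They wish to select $\lambda$ by maximizing $P_{\rm d}$ at a given $P_{\rm fa}$, and they identify the exact law of the statistic in (1) as the obstacle. They use its LDR limit instead. They also leave open whether the resulting optimal loading factor exists and is unique.

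The limit can be inaccurate at radar false alarm levels. Take $\lambda=0$, $N=24$ and $K=48$, with the LDR threshold for $P_{\rm fa}=10^{-6}$. Jensen's inequality applied to the formula of [5] shows that the true $P_{\rm fa}$ exceeds $6\times10^{-6}$. To our knowledge, no exact formula for general $R$ and $s$ has been available to make such a comparison when $\lambda>0$.

### B. Overview of Main Ideas and Contributions

*1) Main idea for the weight distribution.* The weights and the output power solve a random linear equation. We fix a candidate solution and compute how likely the data are to produce it. This is the Kac–Rice method, used for estimator densities in [18], [19]. Its usual difficulty is a conditional expectation of a determinant.

Here the conditioning removes one snapshot and one dimension, much as in the eigenvector deflation used in [20]. What remains is the second moment of the determinant of a Wishart matrix plus a fixed matrix. Such moments are known to have low-dimensional representations [21]. We evaluate this one directly, and it is a quartic form in the weights.

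*2) Main idea for the error probabilities.* The resulting density depends on the weights only through Hermitian forms. One Laplace variable and one Fourier variable turn the integral over the weights into a Gaussian integral. Only these two variables and the output power are left.

*3) Contributions.* Theorems 1–4 assume Gaussian data and a fixed $\lambda>0$, with no restriction on the spectrum of $R\succ0$ or on $N/K$.

- **Weights.** Theorem 1 gives the joint density of the weights and the Capon output in closed form.
- **Capon output.** Theorem 2 gives its distribution function, by reduction to a known formula for diversity combining [22], [23].
- **Error probabilities.** Theorems 3 and 4 give the joint law of the Capon output and the SCNR loss, and the exact $P_{\rm fa}$ and $P_{\rm d}$. They cover the DL-AMF and the CFAR-DL-SCMF of [1].
- **Optimal loading.** For $K>N$, Theorem 5 answers the existence and uniqueness question of [1].

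**Table I.** Distribution theory for Gaussian data.

| Quantity | Exact, $\lambda=0$ | Approximate, $\lambda>0$ | Exact, $\lambda>0$ |
|---|---|---|---|
| Weights | [4] | [9] | Theorem 1 |
| Capon output | [2] | [1] | Theorem 2 |
| SCNR loss | [3] | [8], [12], [13] | Theorem 3 |
| $P_{\rm fa}$ and $P_{\rm d}$ | [5] | [1], [11] | Theorem 4 |

### C. Organization and Notations

*Organization:* Section II treats the filter and Section III the detector. Section IV studies the optimal loading factor, and Section V concludes. The longer proofs are in the appendices.

*Notations:* We write $n=N-1$ and $m^{\underline k}=m(m-1)\cdots(m-k+1)$. The adjugate is $\operatorname{adj}$, the Marcum function is $Q$, and Kummer's function is ${}_1F_1$. Gamma variables have unit scale. A Wishart matrix with $m$ degrees of freedom is $XX^H$, where $X$ has $m$ columns and i.i.d. $\mathcal{CN}(0,1)$ entries. For a polynomial $p(z)=\sum_kp_kz^k$ with scalar or matrix coefficients, put

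$$
F_m[p]=\sum_k m^{\underline k}\,p_k .
$$

## II. Exact Distribution of the Diagonally Loaded Filter

We make the following assumptions, with $q=s^HR^{-1}s$.

- **(A1)** $N\ge2$, $K\ge1$ and $\lambda>0$ are fixed and nonrandom.
- **(A2)** The snapshots $y_1,\dots,y_K$ are i.i.d. $\mathcal{CN}(0,R)$ with $R\succ0$, and $\hat R=K^{-1}\sum_ky_ky_k^H$. Also $\|s\|=1$.
- **(A3)** $y_0=bs+c_0$, where $c_0\sim\mathcal{CN}(0,R)$ is independent of the snapshots. Under $H_0$, $b=0$.
- **(A4)** For a Swerling 0 target, $b$ is constant and $S=|b|^2q$. For a Swerling I target, $b\sim\mathcal{CN}(0,\sigma_t^2)$ is independent of everything else and $S=\sigma_t^2q$.

Define the whitened quantities

$$
u=q^{-1/2}R^{-1/2}s,\quad D=K\lambda R^{-1},\quad W=KR^{-1/2}\hat RR^{-1/2},\quad M=W+D.
$$

Then $\|u\|=1$, and $W$ is Wishart with $K$ degrees of freedom. Put

$$
T=\frac1{u^HM^{-1}u},\qquad \hat v=TM^{-1}u,\qquad \rho=\frac1{\|\hat v\|^2}. \tag{2}
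$$

The loaded Capon output is $1/\hat\beta=T/(Kq)$. The distortionless weight vector is $(\hat R+\lambda I)^{-1}s/\hat\beta=q^{-1/2}R^{-1/2}\hat v$, and $\rho$ is its SCNR divided by the optimal SCNR. The vector $\hat v$ lies in $\mathcal V=\{v:u^Hv=1\}$, which we equip with the Lebesgue measure of $u^\perp\cong\mathbb C^n$.

All our formulas involve the matrix

$$
A=A(t)=D-tuu^H .
$$

Let $t_0=1/(u^HD^{-1}u)$. For $t>t_0$, $A$ is positive definite on $u^\perp$ and has negative determinant. It therefore has one negative eigenvalue $-a$ and $n$ positive eigenvalues $a_1,\dots,a_n$. Define

$$
B_m=F_m\big[A\operatorname{adj}(zI+A)\big],
$$

$$
\Delta(v)=K\,(v^HB_{K-1}v)^2-(K-1)\,(v^HB_{K-2}v)(v^HB_Kv). \tag{3}
$$

Each $B_m$ is Hermitian and is a polynomial in $A$.

### A. Joint Density of the Weights and the Capon Output

**Theorem 1.** *Assume (A1)–(A2), and put $\zeta=t-v^HDv$. The pair $(T,\hat v)$ has the following density on $\mathbb R\times\mathcal V$:*

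$$
f(t,v)=\frac{\zeta^{K-N-2}\,\Delta(v)}{\pi^{N-1}(K-1)!\,\|v\|^{2K+2}}\exp\!\left(-\frac{\|Dv-tu\|^2}{\zeta}\right) \tag{4}
$$

*for $\zeta>0$, and $f(t,v)=0$ otherwise.*

*Proof:* See Appendix A. ∎

In particular, $T>t_0$ and $\rho<1$ almost surely.

**Remark 1.** The proofs of Theorems 1–4 use only $D\succ0$. They therefore allow any fixed loading matrix $\Lambda\succ0$ in place of $\lambda I$, with $D=KR^{-1/2}\Lambda R^{-1/2}$.

**Remark 2.** For real Gaussian snapshots and real $s$, the same argument gives, on $\zeta>0$,

$$
f(t,v)=\frac{(-v^{\mathsf T}B_{K-1}v)\,\zeta^{(K-N-3)/2}}{2^{K/2}(2\pi)^{n/2}\,\Gamma(K/2)\,\|v\|^{K+1}}\exp\!\left(-\frac{\|Dv-tu\|^2}{2\zeta}\right). \tag{5}
$$

The changes are listed at the end of Appendix A. If $s$ is the first coordinate vector, the other weights are minus the ridge coefficients for regressing the first coordinate on the rest. Thus (5) also gives the exact law of ridge regression under a Gaussian random design.

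### B. Distribution of the Capon Output

**Theorem 2.** *Assume (A1)–(A2) and let $t>t_0$. Let $Z_0,\dots,Z_n$ be independent, where $Z_0$ is Poisson with mean $a$ and $Z_j$ is Bernoulli with mean $a/(a+a_j)$ for $j\ge1$. Then*

$$
\Pr(T>t)=\Pr(Z_0+Z_1+\dots+Z_n\le K-1). \tag{6}
$$

*Proof:* We use the following result of [22], [23]. Let $x_0,\dots,x_n$ be i.i.d. $\mathcal{CN}(0,I_K)$ and let $a,a_j>0$. Then

$$
\Pr\Big(x_0^H\Big(I+\sum_{j=1}^n a_j^{-1}x_jx_j^H\Big)^{-1}x_0>a\Big)=\frac{e^{-a}\sum_{k<K}c_ka^k}{\prod_j(1+a/a_j)}, \tag{7}
$$

where $c_k$ is the coefficient of $z^k$ in $e^z\prod_j(1+z/a_j)$.

Now $T>t$ if and only if $W+A\succ0$. The law of $W$ is unitarily invariant, so we may take $A=\operatorname{diag}(-a,a_1,\dots,a_n)$. Write $W=XX^H$, where $X$ has rows $x_0^H,\dots,x_n^H$. By the Schur complement and the matrix inversion lemma, $W+A\succ0$ is exactly the event in (7).

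The generating function of $\sum_jZ_j$ is $e^{a(z-1)}\prod_j(a_j+az)/(a_j+a)$. Its first $K$ coefficients sum to the right side of (7). ∎

**Remark 3.** In [1], $\hat\beta$ is approximated by $s^H(\delta R+\lambda I)^{-1}s$, where $\delta>0$ solves

$$
m(\delta)=K,\qquad m(x)=Kx+\operatorname{tr}\big[xR(xR+\lambda I)^{-1}\big]. \tag{8}
$$

Define a random $\hat\delta$ by $\hat\beta=s^H(\hat\delta R+\lambda I)^{-1}s$. The event $\hat\delta>x$ is the event $T>t$ for the value of $t$ at which $a=Kx$. By eigenvalue interlacing, the count in (6) then has mean between $m(x)-1$ and $m(x)$. So the fixed point equation of the LDR replaces this count by its mean, up to one unit.

## III. Exact Performance of the DL-AMF

### A. Joint Law of the Capon Output and the SCNR Loss

Call $\varphi(t,z)$ *admissible* if it is bounded and measurable on $(t_0,\infty)\times[0,1]$ and, for each $t$, extends holomorphically in $z$ to a neighborhood of the disc $|z-1|\le1$. Let $U\sim\mathrm{Beta}(1,K-1)$, with $U=1$ if $K=1$, and set

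$$
\Phi_t(z)=\mathbb E\big[Uz\,\varphi(t,Uz)\big]. \tag{9}
$$

For $t>t_0$, $\xi>0$ and $\omega\in\mathbb R$, put

$$
C=A^2+\mathrm i\omega A+\xi I,\qquad G=C^{-1},\qquad z_*=\xi\,u^HGu .
$$

For a matrix $B$, write $[B]=\operatorname{tr}(GB)$ and $\langle B\rangle=\xi\,u^HG^2Bu$. For polynomials $B,B'$ in $A$, define

$$
\begin{aligned}
\mathcal W(B,B')={}&\big([B][B']+[GBB']\big)\,\Phi_t(z_*)\\
&+\big([B]\langle B'\rangle+[B']\langle B\rangle+2\langle GBB'\rangle\big)\,\Phi_t'(z_*)\\
&+\langle B\rangle\langle B'\rangle\,\Phi_t''(z_*).
\end{aligned}
$$

Finally, define the kernel

$$
\mathcal K_\varphi(t,\xi,\omega)=\frac{K\,\mathcal W(B_{K-1},B_{K-1})-(K-1)\,\mathcal W(B_{K-2},B_K)}{\det C}. \tag{10}
$$

The point $z_*$ is a convex combination of reciprocals of numbers with real part at least 1. Hence $|z_*-\tfrac12|\le\tfrac12$, and (10) is well defined.

**Theorem 3.** *Assume (A1)–(A2). For every admissible $\varphi$,*

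$$
\mathbb E\,\varphi(T,\rho)=\frac1{2\pi[(K-1)!]^2}\int_{t_0}^\infty\!dt\int_0^\infty\!d\xi\;\xi^{K-1}\!\int_{-\infty}^\infty\!d\omega\;e^{-\mathrm i\omega}\,\mathcal K_\varphi(t,\xi,\omega). \tag{11}
$$

*The integrals are taken from the inside out, and each converges absolutely in that order.*

*Proof:* See Appendix B. ∎

The choices $\varphi=\mathbf 1\{t\le t_1\}e^{-cz}$ are admissible, so (11) determines the joint law of $(T,\rho)$.

### B. Exact $P_{\rm fa}$ and $P_{\rm d}$

Consider any detector $|\hat\alpha|^2>h(\hat\beta)$, where $h\ge0$ is a fixed measurable function. Put

$$
\vartheta(t)=\frac{t^2\,h(Kq/t)}{K^2q}.
$$

The DL-AMF has $\vartheta(t)=\tau t/K$. The CFAR-DL-SCMF of [1] normalizes $|\hat\alpha|^2$ by a constant $\mu_0$, so it has $\vartheta(t)=\tau\mu_0t^2/(K^2q)$.

**Theorem 4.** *Assume (A1)–(A4). The error probabilities of this detector are given exactly by (11), with the following functions:*

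$$
\begin{aligned}
P_{\rm fa}:&\quad \varphi(t,z)=e^{-\vartheta(t)z},\\
P_{\rm d}\ (\text{Swerling I}):&\quad \varphi(t,z)=\exp\!\Big(-\frac{\vartheta(t)z}{1+Sz}\Big),\\
P_{\rm d}\ (\text{Swerling 0}):&\quad \varphi(t,z)=Q\big(\sqrt{2Sz},\sqrt{2\vartheta(t)z}\big).
\end{aligned} \tag{12}
$$

*For $P_{\rm fa}$, the function (9) is*

$$
\Phi_t(z)=\frac zK\,{}_1F_1\big(2;K+1;-\vartheta(t)z\big).
$$

*Proof:* Let $Z=\hat v^HR^{-1/2}y_0/\|\hat v\|$. Given the snapshots and $b$, $Z\sim\mathcal{CN}(b\sqrt{q\rho},1)$. By (2), $|\hat\alpha|^2=K^2q|Z|^2/(\rho T^2)$. The detector is therefore $|Z|^2>\vartheta(T)\rho$, and its conditional rejection probabilities are the values $\varphi(T,\rho)$ in (12).

It remains to check admissibility. The first function is entire. The second is singular only at $z=-1/S$, which is outside the disc. The third is the entire function

$$
e^{-(S+\vartheta)z}\sum_{0\le i\le j}\frac{(\vartheta z)^i(Sz)^j}{i!\,j!}.
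$$

The formula for $\Phi_t$ follows from $\mathbb EU^j=j!\,(K-1)!/(K+j-1)!$. ∎

### C. Discussions

**Remark 4 (no loading).** Setting $D=0$ with $K\ge N$ gives a check on (4). Then $\zeta=t$, $B_m=-t\,m^{\underline n}uu^H$ and $\Delta=t^2(K-1)^{\underline n}K^{\underline n}$. Hence

$$
f(t,v)=\frac{t^{K-N}e^{-t}}{(K-N)!}\cdot\frac{K!}{\pi^n(K-n)!\,\|v\|^{2K+2}} .
$$

These two factors are the laws of [2] and [4]. They give $\rho\sim\mathrm{Beta}(K-N+2,N-1)$ as in [3], and $P_{\rm fa}=\mathbb E(1+\tau\rho/K)^{-(K-N+1)}$ as in [5]. For $\lambda>0$, the support condition $t>v^HDv$ already shows that $T$ and $\hat v$ are dependent.

**Remark 5 (evaluation).** For each $t$, one diagonalizes $A$ and computes the eigenvalues of $B_{K-2}$, $B_{K-1}$ and $B_K$. The kernel then costs $O(N)$ operations per point, plus the values of $\Phi_t$, $\Phi_t'$ and $\Phi_t''$.

If $\varphi$ is a polynomial in $z$, the kernel is rational in $\omega$. Its only pole in the lower half-plane is $\omega=-\mathrm i(a+\xi/a)$. The inner integral is then a single residue, so every moment of the SCNR loss is a double integral.

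**Remark 6 (scope).** The formulas depend on $R$. They describe performance in a given scenario and do not supply a threshold for unknown $R$. Theorem 4 does not cover data-dependent loading. Nor does it cover the CFAR-DL-AMF of [1], whose normalizer is not a function of $\hat\beta$. We report no numerical experiments.

## IV. Existence and Non-Uniqueness of the Optimal Loading Factor

In this section $K>N\ge2$ and $\lambda\ge0$. Fix $\alpha\in(0,1)$, $S>0$ and either target model. Let $P(\lambda)$ be the detection probability of the DL-AMF when its exact $P_{\rm fa}$ is $\alpha$. For $\lambda>0$, Theorem 4 determines $P(\lambda)$.

Write $\rho[w]=|w^Hs|^2/(q\,w^HRw)$. The LDR criterion of [1] is

$$
\kappa(\lambda)=(1-\gamma)\,\rho\big[(\delta R+\lambda I)^{-1}s\big],\qquad \gamma=\frac1K\operatorname{tr}\Big\{\big[\delta R(\delta R+\lambda I)^{-1}\big]^2\Big\},
$$

with $\delta$ given by (8).

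**Theorem 5.** *Assume (A2)–(A4) and $K>N\ge2$. Let $J$ be either $P$ or $\kappa$.*

*(i) $J$ attains its supremum on $[0,\infty)$ if and only if $s$ is not an eigenvector of $R$.*

*(ii) For every such $N$, $K$, $\alpha$ and $S$, there exist $R$ and $s$ for which $J$ has at least two global maximizers in $[0,\infty)$.*

*Proof:* See Appendix C. ∎

**Remark 7.** Multiplying $K$ and all eigenvalue multiplicities by the same integer leaves $\kappa$ unchanged, provided the energy of $s$ in each eigenspace is kept. Non-uniqueness therefore persists in the LDR. A related phenomenon, multiple local optima of the cross-validation loss in ridge regression, was reported in [24].

## V. Conclusion and Future Work

For Gaussian data and fixed loading, the classical distribution theory of adaptive arrays has an exact counterpart. The weights have the elementary density (4), and the Capon output obeys the counting law (6). The operating characteristic of the DL-AMF follows from the single formula (11). These results hold for every positive definite covariance and every sample size. For $K>N$, the optimal loading factor exists exactly when the steering vector is not an eigenvector, and it can fail to be unique.

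Two problems remain open. One is the exact law when the loading factor or the normalizer is a general function of the SCM. The other is compound-Gaussian training data, for which the independence used in Step 1 of Appendix A fails.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $W'$ be an $n\times n$ Wishart matrix with $m\ge0$ degrees of freedom. Let $B$ be Hermitian, and put $\chi(z)=\det(zI+B)$. Then*

$$
\mathbb E\big[\det(W'+B)^2\big]=(m+1)F_m[\chi]^2-m\,F_{m-1}[\chi]\,F_{m+1}[\chi]. \tag{13}
$$

*Proof:* By invariance, take $B=\operatorname{diag}(b_i)$. For an index set $I$, put $b^I=\prod_{i\notin I}b_i$. Then

$$
\det(W'+B)=\sum_Ib^I\det W'_I,\qquad F_m[\chi]=\sum_Ib^I\,m^{\underline{|I|}},
$$

where $W'_I$ is the principal submatrix on $I$.

Let $j=|I\cap I'|$. Apply Gram–Schmidt to the rows of the Gaussian factor of $W'$, starting with those in $I\cap I'$. The successive squared lengths are Gamma variables with shapes $m,m-1,\dots$. Given the common rows, the contributions of $I\setminus I'$ and $I'\setminus I$ are independent. Hence

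$$
\mathbb E[\det W'_I\det W'_{I'}]=m^{\underline j}(m+1)^{\underline j}\,(m-j)^{\underline{|I|-j}}\,(m-j)^{\underline{|I'|-j}} .
$$

Both sides vanish when $|I|$ or $|I'|$ exceeds $m$.

Group the pairs $(I,I')$ by their intersection and union, and let $l=|I\cup I'|-j$. The monomial $b^Ib^{I'}$ is constant within a group. We use Vandermonde's identity $\sum_i\binom li x^{\underline i}y^{\underline{l-i}}=(x+y)^{\underline l}$. The coefficient of the group on the left of (13) is

$$
m^{\underline j}(m+1)^{\underline j}(2m-2j)^{\underline l}.
$$

On the right it is

$$
\big[(m+1)(m^{\underline j})^2-m\,(m-1)^{\underline j}(m+1)^{\underline j}\big](2m-2j)^{\underline l}.
$$

These agree, because $(m+1)m^{\underline j}=(m+1-j)(m+1)^{\underline j}$ and $m(m-1)^{\underline j}=(m-j)m^{\underline j}$. ∎

**Step 1: conditioning on one direction.** Fix a unit vector $e$. Write $We=ge+h$, with $g=e^HWe$ and $h\in e^\perp$. Let $W=XX^H$, $r=X^He$ and $X'=(I-ee^H)X$.

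The variables $r$ and $X'$ are independent, $g=\|r\|^2$ and $h=X'r$. Thus $g$ is Gamma with shape $K$, and given $g$ the vector $h$ is $\mathcal{CN}(0,gI)$ on $e^\perp$. Their joint density is

$$
p(g,h)=\frac{g^{K-N}}{\pi^n(K-1)!}\,e^{-g-\|h\|^2/g}\,\mathbf 1\{g>0\}. \tag{14}
$$

Moreover,

$$
W=\frac{(ge+h)(ge+h)^H}{g}+W',\qquad W'=X'\Big(I-\frac{rr^H}{g}\Big)X'^H. \tag{15}
$$

Here $W'$ is Wishart on $e^\perp$ with $K-1$ degrees of freedom, and it is independent of $(g,h)$.

**Step 2: change of variables.** Let $P_u=I-uu^H$, and let $M_\perp$ be the compression of $M$ to $u^\perp$. Define

$$
\Theta(t,v)=(v^HMv-t,\;P_uMv).
$$

This is a diffeomorphism from $\mathbb R\times\mathcal V$ onto $\mathbb R\times u^\perp$, with absolute Jacobian $(\det M_\perp)^2$. It vanishes exactly when $Mv=tu$, that is, at $(T,\hat v)$.

Let $\phi$ be continuous with compact support. Let $k_\epsilon$ be a probability density on the ball of radius $\epsilon$ in $\mathbb R\times u^\perp$. As $\epsilon\to0$,

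$$
\int\phi(t,v)\,k_\epsilon(\Theta(t,v))\,(\det M_\perp)^2\,dt\,dv\;\longrightarrow\;\phi(T,\hat v),
$$

and the left side is bounded by $\sup|\phi|$. Taking expectations gives

$$
\mathbb E\,\phi(T,\hat v)=\lim_{\epsilon\to0}\int\phi(t,v)\int k_\epsilon(x)\,\Xi(t,v,x)\,dx\,dt\,dv. \tag{16}
$$

Here $\Xi(t,v,x)$ is the density of $\Theta(t,v)$ at $x$, multiplied by $\mathbb E[(\det M_\perp)^2\mid\Theta(t,v)=x]$.

To compute $\Xi$, take $e=v/\|v\|$ in Step 1. Then

$$
\Theta(t,v)=\big(\|v\|^2g+v^HDv-t,\;\ \|v\|P_u(ge+h)+P_uDv\big).
$$

The map $P_u:e^\perp\to u^\perp$ has real Jacobian $|u^He|^2=\|v\|^{-2}$. So $(g,h)\mapsto\Theta$ is an affine bijection with Jacobian $\|v\|^{2n}$, and

$$
\Xi=\|v\|^{-2n}\,p(g,h)\,\mathbb E\big[(\det M_\perp)^2\mid g,h\big].
$$

By (15), the conditional expectation is a polynomial in $g$, $1/g$, $h$ and $\bar h$, with coefficients continuous in $e$. If $h\ne0$, then $p(g,h)$ vanishes faster than any power of $g$ as $g\downarrow0$. Hence $\Xi$ is continuous wherever $(g,h)\ne(0,0)$.

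At $x=0$ we have $ge+h=-Ae$. This vanishes only at the point $(t_0,v_0)$, where $v_0=t_0D^{-1}u$. The event $(T,\hat v)=(t_0,v_0)$ requires $Wv_0=0$ and has probability zero. For $\phi$ supported away from this point, we may pass to the limit in (16). It follows that $f(t,v)=\Xi(t,v,0)$.

**Step 3: evaluation at $x=0$.** Now $g=-e^HAe=\zeta/\|v\|^2$, so $f=0$ unless $\zeta>0$. For $\zeta>0$,

$$
g+\frac{\|h\|^2}{g}=\frac{\|Ae\|^2}{g}=\frac{\|Av\|^2}{\zeta},\qquad Av=Dv-tu.
$$

By (15), $W+A=W'+B$, where

$$
B=A-\frac{Avv^HA}{v^HAv}.
$$

Both $W'$ and $B$ annihilate $e$. Therefore $\operatorname{adj}(W+A)=\det_{e^\perp}(W'+B)\,ee^H$. Since $M$ and $W+A$ have the same compression to $u^\perp$,

$$
\det M_\perp=u^H\operatorname{adj}(W+A)\,u=\|v\|^{-2}\det\nolimits_{e^\perp}(W'+B).
$$

By the rank-one determinant formula, the characteristic polynomial of $B$ on $e^\perp$ is

$$
\chi(z)=\frac{\det(zI+A)}{z}\left(1-\frac{v^HA(zI+A)^{-1}Av}{v^HAv}\right)=\frac{v^HA\operatorname{adj}(zI+A)\,v}{v^HAv}.
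$$

Thus $F_m[\chi]=-v^HB_mv/\zeta$. Lemma 1 with $m=K-1$ gives

$$
\mathbb E\big[(\det M_\perp)^2\mid g,h\big]=\|v\|^{-4}\,\Delta(v)/\zeta^2 .
$$

Multiplying by $\|v\|^{-2n}p(g,h)$ gives (4). ∎

**The real case.** Four things change.

- $g$ is $\chi^2_K$, and given $g$ the vector $h$ is $\mathcal N(0,gI)$.
- The absolute Jacobian of $\Theta$ is $\det M_\perp$, which is positive.
- The Jacobian of $(g,h)\mapsto\Theta$ is $\|v\|^{n+1}$.
- Lemma 1 is replaced by $\mathbb E\det(W'+B)=F_m[\chi]$, which follows from $\mathbb E\det W'_I=m^{\underline{|I|}}$.

With these substitutions, Steps 1–3 give (5).

## Appendix B. Proof of Theorem 3

Fix $t>t_0$ and put $\psi(z)=z\varphi(t,z)$.

**Step 1: passage to the sphere.** Let $e$ be uniform on the unit sphere of $\mathbb C^N$. Put $g=-e^HAe$ and $\rho_e=|u^He|^2$. The vector $v=e/(u^He)$ has density $n!\,\pi^{-n}\|v\|^{-2N}$ on $\mathcal V$. It satisfies $\|v\|^{-2}=\rho_e$, $\zeta=g/\rho_e$ and $\Delta(v)=\Delta(e)/\rho_e^2$. Theorem 1 therefore gives

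$$
\int_{\mathcal V}f(t,v)\,\varphi(t,\|v\|^{-2})\,dv=\frac{\mathbb E\big[\mathbf 1_{g>0}\,g^{K-N-2}\Delta(e)\,e^{-\|Ae\|^2/g}\,\psi(\rho_e)\big]}{n!\,(K-1)!}. \tag{17}
$$

**Step 2: an auxiliary function.** Expand $\psi(z)=\sum_k\psi_k(1-z)^k$. By admissibility, the coefficients decay geometrically. Define

$$
\Psi(x)=\sum_k\psi_k\,{}_1F_1(-k;K;x).
$$

The Laguerre bound [25, 22.14.13] states that $|{}_1F_1(-k;K;x)|\le e^{x/2}$ for $x\ge0$ and $K\ge1$. Hence

$$
|\Psi(x)|\le e^{x/2}\sum_k|\psi_k|, \tag{18}
$$

and the same bound holds for all partial sums.

The linear map $\psi\mapsto\Psi$ sends $z^j$ to $x^j(K-1)!/(K+j-1)!$. For $g>0$ and $\rho_e\in[0,1]$, it follows that

$$
\int_0^\infty\xi^{K-1}e^{-\xi/g}\,\Psi(\xi\rho_e/g)\,d\xi=(K-1)!\,g^K\,\psi(\rho_e). \tag{19}
$$

For polynomials this is the Gamma integral. The general case follows from (18) and dominated convergence.

**Step 3: the Gaussian integral.** If $C$ has positive definite Hermitian part, then

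$$
\pi^{-N}\int_{\mathbb C^N}e^{-y^HCy}|u^Hy|^{2j}\,dy=\frac{j!\,(u^HC^{-1}u)^j}{\det C}.
$$

Recall that $\mathbb EU^j=j!\,(K-1)!/(K+j-1)!$. For polynomial $\psi$, we obtain

$$
\pi^{-N}\int e^{-y^HCy}\,\Psi(\xi|u^Hy|^2)\,dy=\frac{\Phi_t(\xi u^HC^{-1}u)}{\det C}.
$$

Replace $C$ by $C-\epsilon B-\epsilon'B'$, and apply $\partial_\epsilon\partial_{\epsilon'}$ at zero. On the left, this inserts the factor $(y^HBy)(y^HB'y)$. On the right, it gives $\mathcal W(B,B')/\det C$, since all the matrices commute. By (3) and (10),

$$
\mathcal K_\varphi(t,\xi,\omega)=\pi^{-N}\int e^{-\mathrm i\omega y^HAy}\,e^{-\|Ay\|^2-\xi\|y\|^2}\,\Delta(y)\,\Psi(\xi|u^Hy|^2)\,dy. \tag{20}
$$

This identity extends to every admissible $\varphi$ by Taylor approximation of $\psi$ about $z=1$. On the right, use (18) and dominated convergence. On the left, $\psi$, $\psi'$ and $\psi''$ are approximated uniformly on $|z-1|\le1$, and this disc contains every value of $Uz_*$.

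**Step 4: Fourier inversion.** Fix $\xi>0$. Let $\nu$ be the image, under $y\mapsto-y^HAy$, of the finite complex measure

$$
\pi^{-N}e^{-\|Ay\|^2-\xi\|y\|^2}\,\Delta(y)\,\Psi(\xi|u^Hy|^2)\,dy.
$$

By (20), $\mathcal K_\varphi=\int e^{\mathrm i\omega x}\,\nu(dx)$.

The numerator of (10) is bounded in $\omega$, because $\|G\|\le1/\xi$. Also $|\det C|\ge\max\{\xi^N,\,|\omega|^N|\det A|\}$ and $\det A\ne0$. Since $N\ge2$, the kernel is integrable in $\omega$. So $\nu$ has a continuous density, given by Fourier inversion.

In polar coordinates, the density of $\nu$ at $x>0$ is

$$
\frac1{n!}\,\mathbb E\Big[\mathbf 1_{g>0}\,x^{N+1}g^{-N-2}\,\Delta(e)\,e^{-x(\|Ae\|^2+\xi)/g}\,\Psi(x\xi\rho_e/g)\Big].
$$

This expression is continuous in $x$, by (18) and dominated convergence. Equating the two versions at $x=1$ gives

$$
\frac1{2\pi}\int e^{-\mathrm i\omega}\mathcal K_\varphi\,d\omega=\frac1{n!}\,\mathbb E\Big[\mathbf 1_{g>0}\,g^{-N-2}\Delta(e)\,e^{-(\|Ae\|^2+\xi)/g}\,\Psi(\xi\rho_e/g)\Big].
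$$

Multiply by $\xi^{K-1}$ and integrate over $\xi$. Fubini's theorem applies by (18), since $\|Ae\|$ is bounded away from zero and hence $g^{K-N-2}e^{-\|Ae\|^2/g}$ is bounded. By (19), the result is $[(K-1)!]^2$ times (17).

Finally, (17) is bounded in modulus by $\sup|\varphi|$ times the density of $T$. Integrating over $t$ gives (11). ∎

## Appendix C. Proof of Theorem 5

Let $\Pi(x,y)$ be $e^{-y/(1+x)}$ or $Q(\sqrt{2x},\sqrt{2y})$, according to the target model. It is continuously differentiable, with partial derivatives bounded by 1 in modulus. Also $\partial_x\Pi>0$ for $y>0$, and $\Pi(0,y)=e^{-y}$.

Put $\Pi^*(x)=\Pi(x,-\log\alpha)$. If $Y\ge0$ satisfies $\mathbb Ee^{-Y}=\alpha$, then

$$
\mathbb E\,\Pi(x,Y)\le\Pi^*(x). \tag{21}
$$

The inequality is strict if $x>0$ and $Y$ is not constant. This is the NP lemma: a random threshold defines a randomized test, and the likelihood ratio is strictly increasing in the output power.

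For $\epsilon=1/\lambda$, put

$$
w_\epsilon=(I+\epsilon\hat R)^{-1}s,\qquad Y_\epsilon=\frac{w_\epsilon^Hs}{w_\epsilon^HRw_\epsilon}.
$$

As in the proof of Theorem 4,

$$
P=\mathbb E\,\Pi\big(S\rho[w_\epsilon],\,\theta_\epsilon Y_\epsilon\big),\qquad\text{where }\ \mathbb Ee^{-\theta_\epsilon Y_\epsilon}=\alpha .
$$

A rescaling of $w_\epsilon$ is absorbed by $\theta_\epsilon$. The rescaled filter $((1-x)\hat R+xI)^{-1}s$ is almost surely continuous for $x\in[0,1]$. Hence $P$ extends continuously to $\lambda\in[0,\infty]$, jointly with $s$. The same is true of $\kappa$.

**Proof of (i).** On $0\le\epsilon\le1$, the derivatives of $\rho[w_\epsilon]$ and $Y_\epsilon$ are bounded by a polynomial in $\|\hat R\|$. We may therefore differentiate under the expectation, and $\theta_\epsilon$ is differentiable by the implicit function theorem.

At $\epsilon=0$, both $\rho[w_0]$ and $Y_0$ are deterministic. The false alarm constraint then forces $\mathbb E\,\partial_\epsilon(\theta_\epsilon Y_\epsilon)=0$ at zero. So $\partial_\epsilon P$ at zero is a positive multiple of

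$$
\mathbb E\,\partial_\epsilon\rho[w_\epsilon]\Big|_{\epsilon=0}=2\rho[s]\,\frac{s^HR^2s-(s^HRs)^2}{s^HRs}. \tag{22}
$$

Since $\gamma=O(\epsilon^2)$ and $\delta=1+O(\epsilon)$, the right side of (22) also equals $\partial_\epsilon\kappa$ at zero.

If $s$ is not an eigenvector, (22) is positive. Then $J(\lambda)>J(\infty)$ for large $\lambda$, and the maximum over $[0,\infty]$ is attained at a finite point.

If $s$ is an eigenvector, then $P(\infty)=\Pi^*(S)$ and $\kappa(\infty)=1$. For finite $\lambda$, $\rho<1$ almost surely, by Theorem 1 or, at $\lambda=0$, by [3]. Thus $P(\lambda)<\Pi^*(S)$ by (21). Also $\kappa(\lambda)\le1-\gamma<1$. The supremum is not attained.

**Proof of (ii).** For $L>1$ and $0<p\le1$, take

$$
R=\operatorname{diag}(L^2,1,\dots,1),\qquad u=(\sqrt p,\sqrt{1-p},0,\dots,0)^{\mathsf T},\qquad s\propto R^{1/2}u.
$$

Put $J^*(p)=\Pi^*(pS)$ if $J=P$, and $J^*(p)=p$ if $J=\kappa$. The values $P(0)>\alpha$ and $\kappa(0)=1-N/K>0$ do not depend on $L$ or $p$. We can therefore choose $p_0\in(0,1)$ with $J^*(p_0)<J(0)$.

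For $\lambda\ge L$, we have $D=\operatorname{diag}(d,d'I)$ with $d'=L^2d\ge KL$. Write $y=M^{-1}u=(y_1,y')$ and $u=(\sqrt p,u')$. Let $w$ be the first column of $W$ below its diagonal. Let $E=(W_{22}+d'I)^{-1}$, where $W_{22}$ is the lower right $n\times n$ block. Block inversion gives

$$
y_1=\frac{\sqrt p-w^HEu'}{W_{11}+d-w^HEw},\qquad y'=E(u'-wy_1).
$$

For $p\ge p_0$ and large $L$, it follows that

$$
\frac{\|y'\|}{|y_1|}\le\frac1{d'}\left(\frac{W_{11}+d}{\sqrt{p_0}-\|w\|/d'}+\|w\|\right).
$$

As $L\to\infty$, the right side tends to zero uniformly in $\lambda\ge L$. Hence $\rho\to p$ almost surely, uniformly in $\lambda\in[L,\infty]$ and $p\in[p_0,1]$. The same calculation, with $W$ replaced by $K\delta I$, applies to the factor $\rho[\cdot]$ in $\kappa$.

Use (21) and the bound on $\partial_x\Pi$ for the upper estimate, and the value at $\lambda=\infty$ for the lower one. Uniformly in $p\in[p_0,1]$,

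$$
J_+(p):=\max_{\lambda\in[L,\infty]}J(\lambda)\;\longrightarrow\;J^*(p). \tag{23}
$$

At $\lambda=L$ we have $y\to(\sqrt p/W_{11},0,\dots,0)$, so $\rho T=u^Hy/\|y\|^2\to W_{11}$. Therefore

$$
P(L)\to\mathbb E\,\Pi(pS,\theta W_{11}),\qquad\text{where }\ \mathbb Ee^{-\theta W_{11}}=\alpha.
$$

Also $\gamma\to1/K$ at $\lambda=L$, so $\kappa(L)\to(1-1/K)p$. Both limits are uniform on $[p_0,1]$ and continuous in $p$. Each is strictly below $J^*(p)$, the first by the strict form of (21).

We can thus fix $L$ so large that

$$
J_+(p)>J(L)\ \text{ for all }p\in[p_0,1],\qquad J_+(p_0)<J(0).
$$

Let $J_-(p)=\max_{\lambda\in[0,L]}J(\lambda)$. Both $J_+$ and $J_-$ are continuous in $p$, and $J_+(p_0)<J_-(p_0)$. At $p=1$ the steering vector is an eigenvector, so $J_+(1)>J_-(1)$ by the proof of (i).

Hence $J_+(p)=J_-(p)>J(L)$ for some $p\in(p_0,1)$. For this $p$, there is a global maximizer on each side of $L$. The larger one is finite, because $s$ is not an eigenvector and (22) is positive. ∎
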